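# Sharp switching laws for steering the Burgers equation to a nonzero steady state with finitely many control values

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the viscous Burgers equation with homogeneous Dirichlet conditions and a spatially uniform force $u(t)$ that takes values in a finite set $M$. The target is the steady state of a constant force $c\ne0$, where $\min M<c<\max M$ and $c\notin M$. We prove that the least terminal $L^2$ error attainable with $N$ switches has exact order $N^{-5/2}(\log N)^{-11/2}$. The target can also be reached exactly. As $s\to0$, this requires at least $e^{\kappa/s}$ switches before time $T-s$, and $e^{C/s}$ switches suffice. These results hold for a fixed horizon if the initial state is close to the target, and for a free horizon from every initial state different from the target. The error law is a nonlinear effect: for the linearized system with small data, the error is $O(e^{-\kappa\sqrt N})$.

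**Keywords:** Burgers equation, distributed control, finite control set, terminal constraint, chattering, boundary layer.

## 1 Introduction

The Burgers equation with a force depending only on time is a simple model of a viscous fluid driven by a pressure gradient. Sun [12] states maximum principles for this system. In his free horizon problem the terminal state is prescribed exactly, and he singles out the case of a finite control set. An actuator with finitely many positions must imitate intermediate forces by switching. We therefore ask how many switches it takes to meet such a terminal constraint, exactly or within a given tolerance.

Several lines of work are related to this question. Hante and Sager [6] round relaxed controls of semilinear evolution equations with an error of first order in the mesh size. Veliov [14] obtains higher orders for piecewise constant controls of ordinary differential equations. Buchheim et al. [3] study parabolic problems with a bound on the number of switches. For the heat equation, Tröltzsch and Wachsmuth [13] describe the switching points of optimal controls, and Christof [4] constructs an optimal control with infinitely many of them.

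The closest results concern the equilibrium $y=0$ of our system. Marbach [8] discovered a quadratic drift, measured by the squared $H^{-5/4}$ norm of the control, that prevents local null controllability in small time. Nguyen and Tran [10] extend this obstruction to every finite time. Both proofs use directions that the linearized system cannot control.

In this paper the target is a nonzero steady state, where no such direction exists: the linearized system is null controllable in any time. We show that the drift nevertheless governs the final approach. Every bounded control that reaches the target has an exponentially flat primitive of $u-c$ at the final time. If the control set is finite and omits $c$, this forces exponentially fast switching. With $N$ switches, it forces an error of order at least $N^{-5/2}(\log N)^{-11/2}$. When $\min M<c<\max M$, we construct controls attaining both orders, locally for a fixed horizon and globally for a free one. To our knowledge, neither law was known.

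The exponent $5/2$ has the same origin as Marbach's $5/4$. The new step is to separate the drift from the linear response, which we do by counting the zeros of a bounded analytic function. The constructions use the moment method [2, 5] and a time iteration of the kind found in [1, 9].

Section 2 formulates the problems. Section 3 proves the lower bounds. Sections 4 and 5 give the matching upper bounds for fixed and free horizons. Section 6 compares them with the linearized system, and Section 7 concludes.

## 2 Control problems with finitely many values

Let $H=L^2(0,1)$, with norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$. Consider

$$y_t-\nu y_{xx}+yy_x=u(t),\qquad y(t,0)=y(t,1)=0,\qquad y(0)=y_0\in H. \tag{1}$$

We use the following standard facts. For $|u|\le m$ there is a unique weak solution, and it is strong for $t>0$. Energy estimates bound $y_t$ in $L^2(0,1;H^{-1})$ and $y$ in $L^\infty(t_0,\infty;H_0^1)$ in terms of $\nu$, $y_0$, $m$ and $t_0>0$. The map $u\mapsto y(T)\in H$ is weak* continuous on bounded sets of controls.

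Let $Y$ solve $-\nu Y''+YY'=c$, $Y(0)=Y(1)=0$. We assume:

**(A)** The set $M\subset\mathbb R$ is finite, $\min M<c<\max M$, $c\notin M$ and $c\ne0$.

The number of switches of a control on an interval is the least number of jumps of a step function equal to it almost everywhere there. It is infinite if no such step function exists.

**Problem A.** Find the order of
$$E_N(T)=\inf\{\|y(T)-Y\| : u \text{ is $M$-valued with at most $N$ switches}\}$$
and of $E_N=\inf_{T>0}E_N(T)$.

**Problem B.** Among $M$-valued controls with $y(T)=Y$, find the least growth, as $s\to0$, of the number $N_u(s)$ of switches in $(0,T-s)$.

By scaling and the symmetry $(y,u)\mapsto(-y(t,1-x),-u)$, we take $\nu=1$ and $c>0$. The Cole–Hopf substitution $y=-2\psi_x/\psi$, $\psi>0$, gives

$$\psi_t=\psi_{xx}-\tfrac12u(t)x\psi,\qquad \psi_x(t,0)=\psi_x(t,1)=0. \tag{2}$$

Put $\gamma=c/2$. Let $\sigma_0<\sigma_1<\cdots$ be the Neumann eigenvalues of $-\partial_x^2+\gamma x$, with orthonormal eigenfunctions $\phi_k$ satisfying $\phi_k(0)>0$. The $\phi_k$ are entire, and $Y=-2\phi_0'/\phi_0$ extends analytically beyond $[0,1]$.

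The function $\phi_0''$ changes sign once, from negative to positive. Hence $\phi_0$ decreases, and
$$\varrho:=\phi_0(1)/\phi_0(0)\in(0,1).$$

For $k\ge1$ define
$$\lambda_k=\sigma_k-\sigma_0,\qquad \mu_k=\phi_0\phi_k,\qquad z_k(x)=\int_0^x\mu_k,\qquad \beta_k=\int_0^1z_k .$$
Sturm–Liouville theory gives $\pi^2k^2\le\sigma_k\le\pi^2k^2+\gamma$ and

$$\mu_k(0)\to\sqrt2\,\phi_0(0),\qquad (-1)^k\frac{\mu_k(1)}{\mu_k(0)}\to\varrho,\qquad |\mu_k^{(i)}|\le Ck^i\ \text{ on }[-1,2],\quad 0\le i\le4. \tag{3}$$

The Wronskian $W_k=\phi_0\phi_k'-\phi_0'\phi_k$ equals both $\mu_k'+Y\mu_k$ and $-\lambda_kz_k$. Consequently,

$$z_k''+Yz_k'+\lambda_kz_k=0,\quad z_k(0)=z_k(1)=0,\qquad \mu_k''+(Y\mu_k)'+\lambda_k\mu_k=0. \tag{4}$$

At the endpoints $j=0,1$,

$$\mu_k'(j)=0,\qquad \mu_k''(j)=-(\sigma_0+\sigma_k-cj)\mu_k(j),\qquad \mu_k'''(j)=c\mu_k(j). \tag{5}$$

The derivative of $2\phi_0'\phi_k'+(\sigma_0+\sigma_k-cx)\mu_k$ is $\lambda_kW_k-c\mu_k$. Integration yields

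$$\lambda_k^2\beta_k=\mu_k''(1)-\mu_k''(0)=(\sigma_0+\sigma_k)\mu_k(0)-(\sigma_0+\sigma_k-c)\mu_k(1). \tag{6}$$

Finally, $\int W_jW_k\phi_0^{-2}=\int W_j(\phi_k/\phi_0)'=\lambda_k\delta_{jk}$, so the functions $\sqrt{\lambda_k}\,z_k/\phi_0$ are orthonormal. They are complete: if $w$ is orthogonal to every $z_k$, its primitive is orthogonal to every $\phi_0\phi_k$, $k\ge1$, and is therefore constant. Thus

$$\|\phi_0w\|^2=\sum_{k\ge1}\lambda_k\langle w,z_k\rangle^2,\qquad w\in H. \tag{7}$$

## 3 The lower bounds

In this section the final time is shifted to $t=0$. We assume that $|u|,|y|\le m$ for $-t_0\le t\le0$ and that

$$\|y(0)-Y\|\le\varepsilon:=e^{-K}, \tag{8}$$

where $K$ is large. We work on $[-1/K,0]$. The constants $C$ depend only on $c$ and $m$ unless stated otherwise.

### 3.1 The boundary layers

Set $V(t)=\int_0^t(u-c)$ and $X(t)=\int_0^tV$, so that $|V|\le C/K$ and $|X|\le C/K^2$. The function
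$$\Phi=\phi_0(x-X)\exp\Big(-\frac{Vx}2+\int_0^t\Big(\frac{V^2}4-\gamma X-\sigma_0\Big)\Big)$$
solves the differential equation in (2). It corresponds to the Galilean transform
$$G(t,x)=Y(x-X(t))+V(t)$$
of the target, which solves the equation in (1) but not the boundary conditions.

Let $\theta=\psi/\Phi$, normalized by $\theta(0,0)=1$, and let $\eta=\theta-1$. Then $y-G=-2\theta_x/\theta$ and

$$\theta_t-\theta_{xx}+G\theta_x=0,\qquad \theta_x=\tfrac12G\theta\quad\text{at }x=0,1. \tag{9}$$

Both $\psi_x/\psi$ and $\frac{d}{dt}\log\int_0^1\psi$ are bounded by $m/2$ in absolute value. Hence $\theta$, $1/\theta$ and $\theta_x$ are bounded by $C$. By (8), $\|\eta(0)\|_{H^1}\le C\varepsilon$. Write
$$\|g\|_\lambda^2=\int_{-1/K}^0e^{\lambda t}\|g(t)\|^2dt,\qquad \mathcal E(\lambda)=\|\eta\|_\lambda^2+\|\eta_x\|_\lambda^2 .$$
The function $\mathcal E$ is nonincreasing.

**Lemma 1.** *Let $J\subset[-1/K,0]$ be an interval of length $h$, and let $\chi\in C_c^1(J)$ satisfy $|\chi|\le C/h$ and $|\chi'|\le C/h^2$. Then*

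$$\Big|\int_JG(t,0)\chi(t)\,dt\Big|\le Ch^{-3/4}\Big(\int_J\|\eta_x\|^2dt\Big)^{1/2}. \tag{10}$$

*Moreover, for $\lambda\ge K^2$,*

$$\|X\|_\lambda^2\le C\lambda^{-3/2}\big(\mathcal E(\lambda)+\varepsilon^2\big). \tag{11}$$

*Proof.* The difference $b=y-G$ satisfies $b_t-b_{xx}+((G+b/2)b)_x=0$ and $b(t,0)=-G(t,0)$. Fix $\rho\in C_c^\infty([0,1))$ with $\rho(0)=0$ and $\rho'(0)=1$. For $0<\ell\le1$, test the equation with $\ell\rho(x/\ell)$, and put $P_0=\int_0^1\ell\rho(x/\ell)b\,dx$. This gives
$$G(t,0)=P_1-P_0',\qquad |P_0|\le C\ell^{3/2}\|\eta_x\|,\qquad |P_1|\le C\ell^{-1/2}\|\eta_x\|.$$
The choice $\ell=\sqrt h$ and an integration by parts prove (10).

For (11), take $\ell=\lambda^{-1/2}$. Since $G(t,0)=X'+Y(-X)$,
$$X(t)=P_0(0)-P_0(t)+\int_0^t\big(P_1-Y(-X)\big).$$
The operator $\int_0^t$ has norm at most $2/\lambda$ for $\|\cdot\|_\lambda$. As $|Y(-X)|\le C|X|$, the term containing $Y$ can be absorbed, and (11) follows. □

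### 3.2 The thickness of the layers

We next show that, for a suitable $\lambda$ of order $K^2$, the layers are either negligible or much thinner than $\lambda^{-1/2}$.

**Lemma 2.** *For every $\delta\in(0,1)$ there is $D\ge1$ such that, for all sufficiently large $K$, one of the following holds:*

(a) $\mathcal E(DK^2)\le\varepsilon^{3/2}$;

(b) *there is $\Lambda\in[3600K^2,DK^2/5]$ such that $\mathcal E(5\Lambda)\ge\varepsilon^{3/2}$ and*

$$\lambda\|\eta\|_\lambda^2\le\delta^4\mathcal E(\lambda)\qquad\text{for all }\lambda\in[4\Lambda,5\Lambda]. \tag{12}$$

*The number $D$ and the threshold for $K$ do not depend on the solution.*

*Proof.* If $J'$ is obtained from an interval $J$ by removing end pieces of length at most $\ell\le|J|/4$, then

$$\|g\|_{L^2(J)}\le C\|g\|_{L^2(J')}+C\ell\|g'\|_{L^2(J)}. \tag{13}$$

Put $U=\int_0^tu$ and $Z=\int_0^tU$, and define $f$ by
$$\psi-\Phi=\exp\Big(-\frac{Ux}2+\frac14\int_0^tU^2\Big)f(t,x-Z(t)).$$
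Then $f_t=f_{\xi\xi}$ for $\xi\in I=(mK^{-2},1-mK^{-2})$. At corresponding points, $|f|$ is comparable to $|\eta|$ and $|f_\xi|\le C(|\eta|+|\eta_x|)$.

Let $\Lambda\ge3600K^2$ satisfy $\mathcal E(5\Lambda)\ge\varepsilon^{3/2}$. For $\operatorname{Re}\zeta>\Lambda$, the transform $\hat f(\zeta)=\int_{-1/K}^0e^{\zeta t}f\,dt$ solves

$$\hat f_{\xi\xi}+\zeta\hat f=r,\qquad r=f(0)-e^{-\zeta/K}f(-1/K),\qquad |r|\le C\varepsilon . \tag{14}$$

*Low frequencies.* Let $\omega=\sqrt\zeta$ and $f_\pm=\hat f\pm\hat f_\xi/(i\omega)$. These are holomorphic $L^2(I)$-valued functions on $\operatorname{Re}\zeta>\Lambda$. They are bounded pointwise by $C$ and in norm by $C\mathcal E(\Lambda)^{1/2}$, and
$$\partial_\xi f_\pm=\pm i\omega f_\pm\pm r/(i\omega).$$

On the discs $|\zeta/\Lambda-3-4i|\le1$ and $|\zeta/\Lambda-3+4i|\le1$ we have $|\operatorname{Im}\omega|\ge\sqrt\Lambda/2\ge30K$. On the disc where $\pm\operatorname{Im}\omega>0$, integration from the left end of $I$ gives $|f_\pm|\le C\varepsilon$ on the right half of $I$. On the other disc, integration from the right end gives this bound on the left half.

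Apply the two-constants theorem to the restrictions of $f_+$ and $f_-$ to each half. Since $\varepsilon^2\le\varepsilon^{1/2}\mathcal E(\Lambda)$, we obtain, for every $R\ge1$,

$$\|\hat f(\zeta)\|_{L^2(I)}^2\le C\varepsilon^{\vartheta/2}\mathcal E(\Lambda)\quad\text{if }\ 2\Lambda\le\operatorname{Re}\zeta\le\tfrac52\Lambda,\ \ |\operatorname{Im}\zeta|\le R\Lambda . \tag{15}$$

By scale invariance, $\vartheta\in(0,1)$ depends only on $R$.

*High frequencies.* Multiply (14) by $\chi^2\overline{\hat f}$, where $\chi=\min\{1,|\zeta|^{1/2}\operatorname{dist}(\xi,\partial I)\}$. With norms taken on $I$,
$$|\zeta|\,\|\chi\hat f\|^2\le\|\hat f_\xi\|^2+\big(2|\zeta|^{1/2}\|\hat f_\xi\|+C\varepsilon\big)\|\chi\hat f\|.$$
Together with (13), this gives

$$\|\hat f\|^2\le C|\zeta|^{-1}\|\hat f_\xi\|^2+C|\zeta|^{-2}\varepsilon^2. \tag{16}$$

*Choice of $\Lambda$.* Let $\lambda\in[4\Lambda,5\Lambda]$. Apply Plancherel's identity on $\operatorname{Re}\zeta=\lambda/2$, using (15) for $|\operatorname{Im}\zeta|\le R\Lambda$ and (16) elsewhere. Restore the two end strips by (13). The result is

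$$\lambda\|\eta\|_\lambda^2\le CR\Lambda^2\varepsilon^{\vartheta/2}\mathcal E(\Lambda)+C\big(R^{-1}+\Lambda K^{-4}\big)\mathcal E(\lambda). \tag{17}$$

Fix $R$ with $C/R\le\delta^4/2$. Put $n=\lceil8/\vartheta\rceil$, $\Lambda_i=3600\cdot5^iK^2$ and $D=3600\cdot5^n$. Note that $\mathcal E(\Lambda_0)\le1$.

If (a) fails, then some $i<n$ satisfies $\mathcal E(5\Lambda_i)\ge\varepsilon^{\vartheta/4}\mathcal E(\Lambda_i)$, since otherwise $\mathcal E(\Lambda_n)\le\varepsilon^2$. For $\Lambda=\Lambda_i$, the first term on the right of (17) is at most $CRD^2K^4e^{-\vartheta K/4}\mathcal E(\lambda)$. Hence (12) holds for large $K$. □

### 3.3 The alternation argument

**Proposition 1.** *There are $D\ge1$ and $C$, depending only on $c$ and $m$, such that for large $K$ condition (8) implies*

$$\mathcal E(DK^2)\le CK^{-3/2}e^{-K}. \tag{18}$$

*Proof.* Apply Lemma 2 with a small $\delta$, to be fixed below. Only case (b) needs attention. The constants $C$ in this proof do not depend on $\delta$ or $D$, although the threshold for $K$ does.

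Let $\lambda=\lambda_k\in[4\Lambda,5\Lambda]$ and $\mathcal E=\mathcal E(\lambda)$. By (4), $q=e^{\lambda t}\mu_k(x-X)$ solves $q_t+q_{xx}+(Gq)_x=0$. By (9), $(\theta^2)_x=G\theta^2$ at both endpoints. We therefore have the exact identity

$$\frac d{dt}\int_0^1q\theta^2dx=-2\int_0^1q\,\eta_x^2\,dx-\big[q_x\theta^2\big]_{x=0}^{x=1}. \tag{19}$$

We integrate it over $(-1/K,0)$ and examine each term.

*The left-hand side* gives $a_k+O(\varepsilon^2)$, where $a_k=-\langle\partial_x(\theta(0)^2),z_k\rangle$. By (7),

$$\sum_k\lambda_ka_k^2\le C\varepsilon^2. \tag{20}$$

*The interior term.* Let $\chi=\min\{1,\sqrt\lambda\,x,\sqrt\lambda\,(1-x)\}$. Testing (9) with $e^{\lambda t}\chi^2\eta$ and using (12), we get
$$\|\chi\eta_x\|_\lambda^2\le C\lambda\|\eta\|_\lambda^2+C\varepsilon^2\le C\delta^4\mathcal E.$$
Let $I_j$ be the half of $(0,1)$ adjacent to the endpoint $j$. On $I_j$, (3) gives $|\mu_k(x-X)-\mu_k(j)|\le C\chi+C\sqrt D/K$. Hence
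$$\iint q\,\eta_x^2=\mu_k(0)Q_0(\lambda)+\mu_k(1)Q_1(\lambda)+O(\delta\mathcal E),$$
where
$$Q_j(\lambda)=\int_{-1/K}^0e^{\lambda t}\int_{I_j}\eta_x^2\,dx\,dt .$$

*The boundary term.* The trace inequality and (12) give $\|\eta(\cdot,j)\|_\lambda^2\le C\delta^2\lambda^{-1/2}\mathcal E$. Also $|\mu_k'(j-X)|\le C\lambda|X|$. By (11), replacing $\theta^2$ by $1$ thus costs at most
$$C\lambda\|X\|_\lambda\|\eta(\cdot,j)\|_\lambda\le C\delta\mathcal E.$$
Next, (3) and (5) give
$$|\mu_k'(j-X)+X\mu_k''(j)|\le C(X^2+\lambda^2|X|^3)\le CD\lambda X^2.$$
By (11), this remainder contributes at most $CD\lambda^{-1/2}\mathcal E\le\delta\mathcal E$.

Write $\hat X(\lambda)=\int_{-1/K}^0e^{\lambda t}X\,dt$. Using (6), we have shown that

$$\lambda_k^2\beta_k\hat X(\lambda_k)=2\mu_k(0)Q_0+2\mu_k(1)Q_1+a_k+O(\delta\mathcal E). \tag{21}$$

By (3) and (6), $\lambda_k\beta_k=\mu_k(0)(1-(-1)^k\varrho+o(1))$. Divide (21) by this number and multiply by $1-\varrho^2$. This gives

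$$F(\lambda_k)=2(-1)^k\varrho\,(Q_0+Q_1)+O(\delta\mathcal E+|a_k|), \tag{22}$$

where
$$F(\lambda)=(1-\varrho^2)\lambda\hat X(\lambda)-2Q_0(\lambda)-2\varrho^2Q_1(\lambda).$$
The function $F$ is entire and real on the real axis. An integration by parts in $\hat X$ shows that $|F|\le C$ in the right half-plane. Since $Q_0+Q_1\ge\mathcal E/2$, we can now fix $\delta$ so that

$$(-1)^kF(\lambda_k)\ge\tfrac12\varrho\,\mathcal E(5\Lambda)-C|a_k|\qquad\text{whenever }\lambda_k\in[4\Lambda,5\Lambda]. \tag{23}$$

The number of these indices is $(\sqrt5-2)\sqrt\Lambda/\pi+O(1)$. As $\sqrt\Lambda\ge60K$, they contain at least $2K$ disjoint pairs of consecutive indices. By (20), at most $K$ of the indices have $|a_k|>C\varepsilon K^{-3/2}$. So at least $K$ pairs contain no such index.

Suppose that $\mathcal E(5\Lambda)$ exceeds a sufficiently large multiple of $\varepsilon K^{-3/2}$. Then $(-1)^kF(\lambda_k)\ge\varrho\,\mathcal E(5\Lambda)/4$ on all these pairs, so $F$ has at least $K$ zeros $x_i\in[4\Lambda,5\Lambda]$. Dividing out their Blaschke factors, we obtain
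$$|F(\lambda)|\le C\prod_i\frac{|\lambda-x_i|}{\lambda+x_i}\le C8^{-K}\le C\varepsilon^2,\qquad\lambda\in[4\Lambda,5\Lambda].$$
For large $K$ this contradicts the preceding lower bound. Since $5\Lambda\le DK^2$, (18) follows. □

### 3.4 Lower bounds for Problems A and B

Now let $u$ be $M$-valued, and allow constants to depend on $M$. We have $\frac d{dt}G(t,0)=u-c+O(1/K)$. If $u$ is constant on an interval $J$ of length $h$, this derivative has a fixed sign and is bounded away from zero there. Apply (10) with $\chi$ the derivative of a nonnegative bump of height one. We get $\int_J\|\eta_x\|^2\ge h^{7/2}/C$. By convexity, an interval $J\subset[-1/K,0]$ containing at most $N$ switches satisfies

$$\int_J\|\eta_x\|^2dt\ge C^{-1}|J|^{7/2}(N+1)^{-5/2}. \tag{24}$$

Suppose first that $u$ has at most $N$ switches, with $N$ large, and that $\|y(0)-Y\|\le N^{-2}$. Take $\varepsilon=\max\{\|y(0)-Y\|,N^{-3}\}$, so that $2\log N\le K\le3\log N$. Comparing (18) with (24) on $J=(-K^{-2},0)$ gives
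$$K^{-7}N^{-5/2}\le CK^{-3/2}\varepsilon .$$
Thus $\varepsilon\ge C^{-1}N^{-5/2}(\log N)^{-11/2}>N^{-3}$, and this is a lower bound for $\|y(0)-Y\|$. Small values of $N$ follow by monotonicity.

Suppose next that $y(0)=Y$, with $u$ merely bounded. Then (8) holds for every $K$. For small $s$, the choice $K=1/(2Ds)$ in (18) gives

$$\int_{-s}^0\|\eta_x\|^2dt\le Ce^{-1/(4Ds)}. \tag{25}$$

If $u$ is $M$-valued, (24) shows that it has at least $C^{-1}s^{7/5}e^{1/(10Ds)}-1$ switches in $(-s,-s/2)$.

For a general bounded $u$, apply (10) to bumps of integral one and width $h=e^{-1/(14Ds)}$. Since $G(\cdot,0)$ is Lipschitz, (25) gives $|G(t,0)|\le Ch$ on $[-s,0]$. Gronwall's lemma for $X'=G(t,0)-Y(-X)$ then gives $|V|\le Ch$ there.

Returning to the original time variable and using the a priori bound on $y$ from Section 2, we have proved the following.

**Theorem 1.** *Let $c\ne0$, $y_0\in H$, and $m,T_0>0$. Let $M\subset[-m,m]$ be finite with $c\notin M$. There are $\kappa,s_0>0$ such that the following hold for every $T\ge T_0$.*

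(i) *If $|u|\le m$ and $y(T)=Y$, then $\big|\int_{T-s}^T(u-c)\,dt\big|\le e^{-\kappa/s}$ for $0<s<s_0$.*

(ii) *If $u$ is $M$-valued and $y(T)=Y$, then $u$ has at least $e^{\kappa/s}$ switches in $(T-2s,T-s)$ for $0<s<s_0$.*

(iii) *$E_N(T)\ge\kappa N^{-5/2}(\log N)^{-11/2}$ for all $N\ge2$.*

## 4 Fixed final horizon case

We assume (A) and fix $T>0$. Constants may now depend on $c$, $M$ and $T$. All steps take place on time intervals $[0,\tau]$ with $\tau\le T$, and we write $|||w|||=\sup_t\|w(t)\|$.

### 4.1 The linearized system

Put $w=y-Y$ and $v=u-c$. The linearized system is

$$w_t-w_{xx}+(Yw)_x=v(t),\qquad w(t,0)=w(t,1)=0. \tag{26}$$

Let $S(t)$ be its semigroup. By (4), $S(t)$ multiplies the coordinate $\langle w,z_k\rangle$ by $e^{-\lambda_kt}$. System (1) becomes $w=S(\cdot)w_0+\mathcal Lv+\mathcal B(w,w)$, where
$$\mathcal Lv(t)=\int_0^tv(t')S(t-t')1\,dt',\qquad \mathcal B(w,\tilde w)(t)=-\frac12\int_0^tS(t-t')\partial_x(w\tilde w)\,dt'.$$

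Let $\Pi_K$ be the projection that sets the first $K$ coordinates to zero, with $\Pi_0$ the identity. By (3) and (7), these projections are uniformly bounded and

$$\|\Pi_KS(s)\partial_xg\|\le Cs^{-3/4}e^{-\lambda_{K+1}s/2}\|g\|_{L^1}. \tag{27}$$

In particular, $|||\mathcal B(w,\tilde w)|||\le C|||w|||\,|||\tilde w|||$. If $w^1=S(\cdot)w_0+\mathcal Lv$ is small, a continuity argument therefore gives

$$|||w|||\le2|||w^1|||,\qquad |||w-w^1|||\le C|||w^1|||^2. \tag{28}$$

**Lemma 3.** *We have $|\beta_k|\ge1/(C\lambda_k)$ for all $k\ge1$.*

*Proof.* By (3) and (6), it suffices to show that $\beta_k\ne0$. Since $\mu_1$ changes sign once, $z_1>0$ in $(0,1)$ and $\beta_1>0$.

For the other indices, let $r_k$ be the ratio of the absolute values of the second and first terms on the right of (6). The function
$$\Theta=\phi_k'^2+(\sigma_k-\gamma x)\phi_k^2$$
is decreasing, because $\Theta'=-\gamma\phi_k^2$.

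Suppose that $\sigma_0+\sigma_k\ge2\gamma$, and put $a=1-\gamma/\sigma_k\in(0,1)$. Then $a\phi_k(1)^2\le\phi_k(0)^2$ and $0\le1-2\gamma/(\sigma_0+\sigma_k)\le a$. Thus $r_k\le\varrho\sqrt a<1$.

Suppose that $\sigma_0+\sigma_k<2\gamma$. If $k$ is even, then $\mu_k(1)>0$ and (6) is positive. There remains $k\ge3$, for which $\sigma_k\ge9\pi^2>88$, $\gamma>44$ and $\gamma^{1/3}>3.5$.

Put $x_1=\min\{1,\sigma_k/\gamma\}$ and $A=\sqrt{\sigma_k}\,\phi_k(0)$. On $[x_1,1]$, the equation shows that $|\phi_k|$ is positive and nonincreasing. On $[0,x_1]$, the bound $\Theta\le A^2$ gives $|\phi_k'|\le A$ and $\gamma(x_1-x)\phi_k^2\le A^2$. Integrate $\phi_k'$ up to $x_1$, starting from $x_1-\gamma^{-1/3}$ if this is nonnegative, and from a zero of $\phi_k$ otherwise. We obtain
$$|\phi_k(1)|\le2A\gamma^{-1/3}.$$

The Rayleigh quotient of $\exp(-\gamma^{1/3}x/2)$ gives $\sigma_0\le\frac54\gamma^{2/3}$, so $x_0=\sigma_0/\gamma<0.36$. On $(x_0,1]$, the function $h(x)=\cosh\int_x^1(\gamma x'-\sigma_0)^{1/2}dx'$ satisfies $h''\le(\gamma x-\sigma_0)h$ and $h'(1)=0$. Hence $\phi_0/h$ is nonincreasing there, and
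$$\varrho\le1/h(x_0)\le2e^{-\sqrt\gamma/3}.$$

Together these bounds give
$$r_k\le\frac{8(\gamma-44)}{3\pi\gamma^{1/3}}e^{-\sqrt\gamma/3}\le\frac14(\gamma-44)e^{-\sqrt\gamma/3}.$$
The last expression is largest at $\sqrt\gamma=3+\sqrt{53}$, where it is less than $0.6$. □

We use the following case of [2, Theorem 1.5]. If the numbers $\lambda_k=\pi^2k^2+O(1)$ are positive and strictly increasing, then for small $\tau$ the family $(e^{-\lambda_ks})$ has a biorthogonal family in $L^2(0,\tau)$ with norms at most $Ce^{C\sqrt{\lambda_k}+C/\tau}$. Extension by zero covers all $\tau\le T$.

Take such a family on $(0,\tau/2)$, convolve it with $\frac2\tau\mathbf 1_{(0,\tau/2)}$, renormalize and reverse time. By Lemma 3 we obtain functions $g_k$ with

$$\langle\mathcal Lg_k(\tau),z_j\rangle=\delta_{jk},\qquad\|g_k\|_\infty\le e^{C(k+1/\tau)}. \tag{29}$$

In particular, $g=-\sum_ke^{-\lambda_k\tau}\langle w_0,z_k\rangle g_k$ satisfies

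$$S(\tau)w_0+\mathcal Lg(\tau)=0,\qquad\|g\|_\infty\le e^{C_1/\tau}\|w_0\|. \tag{30}$$

### 4.2 Rounding

Let $v_-=\min M-c<0$ and $v_+=\max M-c>0$.

**Lemma 4.** *Given a partition of $[0,\tau]$ into cells and a function $g$ with $\|g\|_\infty$ small, there is a $\{v_-,v_+\}$-valued function $\mathcal Rg$ with four switches per cell such that $\mathcal Rg-g$ is orthogonal to quadratic polynomials on every cell. Moreover, $\|\mathcal Rg-\mathcal R0\|_{L^1}\le C\|g\|_\infty$. The constants do not depend on the partition.*

*Proof.* Rescale a cell to $[-1,1]$ and put $r=-v_-/(v_+-v_-)$. By the intermediate value theorem, there is $\alpha\in(0,1-r)$ with $(\alpha+r)^3-\alpha^3=r$. The function equal to $v_+$ on $\alpha<|t|<\alpha+r$ and to $v_-$ elsewhere has vanishing moments of orders $0$, $1$ and $2$.

The Jacobian of these moments with respect to three of the switching points is a nonzero multiple of a Vandermonde determinant. The inverse function theorem gives the claim. No switch occurs between cells, since the value near each cell end is $v_-$. □

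Let $\Gamma(s)=S(s)1-1$. The semigroup $S$ is analytic on $L^1$ and $L^2$ [11, Section 7.3]. Write $1=\chi+(1-\chi)$, where $\chi\in C_c^\infty(0,1)$ is a cutoff at scale $\sqrt s$. In $L^p$, the function $1-\chi$ has norm $O(s^{1/(2p)})$, and the generator applied to $\chi$ has norm $O(s^{1/(2p)-1})$. Hence
$$\|\Gamma^{(i)}(s)\|_{L^p}\le Cs^{1/(2p)-i},\qquad p=1,2,\quad i=0,3,\quad0<s\le T.$$

For $e=\mathcal Rg-g$ we have

$$\mathcal Le(t)=\int_0^te(t')\,dt'+\int_0^te(t')\Gamma(t-t')\,dt'. \tag{31}$$

The first integral is at most $C$ times the length of the current cell. For the second we have two estimates in $L^p$.

**(R1)** A cell $J$ at distance $d$ before $t$ contributes at most $C|J|^4d^{1/(2p)-3}$, by Taylor's formula.

**(R2)** The cells of length at most $h$ together contribute at most $Ch^{1+1/(2p)}$. To see this, use the bound on $\Gamma$ over $[t-2h,t]$, and sum (R1) over the cells with $d\ge h$.

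Call a partition *$n$-fine* if it contains the points $\tau-\tau(j/n)^3$, $0\le j\le n$. Its cells have length at most $3T/n$, and

$$|||\mathcal Le|||\le Cn^{-1},\qquad\|\mathcal Le(\tau)\|\le Cn^{-3}. \tag{32}$$

The first bound follows from (R2). For the second, the last interval has length $\tau n^{-3}$, and by (R1) the others contribute at most
$$C\sum_{1\le j<n}(j^2n^{-3})^4(j/n)^{-33/4}\le Cn^{-3}.$$

### 4.3 Exact steering

Apply $v=\mathcal Rg$, with $g$ from (30), on the $n$-fine partition with $n$ cells. This step uses $4n$ switches. By (28) and (32),

$$\|w(\tau)\|\le C\big(e^{C_1/\tau}\|w_0\|+n^{-1}\big)^2, \tag{33}$$

provided that the expression in parentheses is small.

Given $T'\le T$, perform successive steps $j=0,1,\dots$ with
$$\tau_j=\tfrac13T'(2/3)^j,\qquad\delta_j=e^{-B/\tau_j},\qquad n_j=\lceil1/\delta_j\rceil .$$
If $B$ is large, (33) turns an error of at most $\delta_j$ into an error of at most $\delta_j^{3/2}=\delta_{j+1}$. Thus $\|w_0\|\le\delta_0$ implies $w(T')=0$. Step $j$ begins at time $T'-3\tau_j$, so at most $Ce^{3B/s}$ switches occur before $T'-s$.

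### 4.4 Steering with $N$ switches

Let $n$ be large. Run the preceding scheme with $T'=T/3$, and stop before the first step with $n_j>n$. This uses at most $Cn$ switches and leaves an error below $1/n$. One further step (33), ending at $2T/3$, reduces the error to $Cn^{-2}$.

We relabel the remaining interval as $[0,\tau]$, so that $\tau=T/3$ and $\|w_0\|\le Cn^{-2}$. Put $K=\lfloor\kappa_1\log n\rfloor$, with $\kappa_1>0$ to be chosen. Add to the $n$-fine partition the points $\tau-s_j$ that lie in $[0,\tau]$, where
$$s_j=K^{-2}\frac j{n-j},\qquad0\le j<n.$$
There are at most $2n$ cells. Since $s_{n-1}>\tau$, a cell containing $\tau-s$ has length at most
$$h(s)=\frac{2(1+K^2s)^2}{nK^2}.$$

*The high modes.* First try the control $v^0=\mathcal R0$, with state $w^0$. Put $\bar w=\mathcal Lv^0$ and $V(t)=\int_0^tv^0$. By (28) and (32), $|||\bar w|||\le C/n$ and $|||w^0-\bar w|||\le Cn^{-2}$. Therefore

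$$\|w^0(\tau)\|\le Cn^{-2},\qquad w^0(\tau)=S(\tau)w_0+\mathcal B(\bar w,\bar w)(\tau)+O(n^{-3}). \tag{34}$$

Consider (31) at $t=\tau-s$. The cells meeting $[t-K^{-2},t]$ have length at most $4h(s)$. By (R1), the earlier cells contribute at most $CK^6n^{-3}\le Ch(s)^{3/2}$. Hence (R2) gives
$$|V|\le Ch(s),\qquad\|\bar w-V\|\le Ch(s)^{5/4},\qquad\|\bar w-V\|_{L^1}\le Ch(s)^{3/2}.$$
It follows that $\|\bar w^2-V^2\|_{L^1}\le Ch(s)^{5/2}$.

Now $\partial_x(\bar w^2)=\partial_x(\bar w^2-V^2)$, and $e^{-\lambda_{K+1}\tau}\le n^{-3}$ for large $n$. From (27) and (34),

$$\|\Pi_Kw^0(\tau)\|\le C\int_0^\infty s^{-3/4}e^{-K^2s}h(s)^{5/2}ds+Cn^{-3}\le Cn^{-5/2}K^{-11/2}. \tag{35}$$

*The low modes.* Set $g=-\sum_{k\le K}\langle w^0(\tau),z_k\rangle g_k$, so that $w^0(\tau)+\mathcal Lg(\tau)=\Pi_Kw^0(\tau)$. By (29) and (34), we can fix $\kappa_1$ so small that $\|g\|_\infty\le Cn^{-7/4}$.

The control actually applied is $v=\mathcal Rg$, with state $w$. By Lemma 4, $|||\mathcal L(v-v^0)|||\le Cn^{-7/4}$, and so $|||w|||\le C/n$ by (28). The identity
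$$w-w^0=\mathcal L(v-v^0)+\mathcal B(w+w^0,w-w^0)$$
then gives $|||w-w^0|||\le Cn^{-7/4}$, and its last term is $O(n^{-11/4})$. By (32), $\mathcal L(v-v^0)(\tau)=\mathcal Lg(\tau)+O(n^{-3})$. We conclude that
$$w(\tau)=\Pi_Kw^0(\tau)+O(n^{-11/4}).$$

The whole control has at most $Cn$ switches. Together with (35), Section 4.3 and Theorem 1, this solves both problems for a fixed horizon.

**Theorem 2.** *Assume (A). For every $T>0$ there is $\delta_T>0$ such that, if $\|y_0-Y\|\le\delta_T$, then for some $\kappa,C>0$*
$$\kappa N^{-5/2}(\log N)^{-11/2}\le E_N(T)\le CN^{-5/2}(\log N)^{-11/2},\qquad N\ge2.$$
*Moreover, there is an $M$-valued control with $y(T)=Y$ and $N_u(s)\le e^{C/s}$ for small $s$. Every $M$-valued control with $y(T)=Y$ satisfies $N_u(s)\ge e^{\kappa/s}$ for small $s$.*

## 5 Free final horizon case

A free horizon removes the smallness assumption. Let $y_0\in H$ be arbitrary. For $u\equiv c$, the eigenfunction expansion of (2) shows that $e^{\sigma_0t}\psi(t)$ converges in $H^1$ to a positive multiple of $\phi_0$. Hence $y(t)\to Y$ in $H$.

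On any fixed time interval, the $M$-valued controls $c+\mathcal R0$ converge weak* to $c$ as the mesh tends to zero. So a finite number of switches brings the state into the neighbourhood that Theorem 2 provides for the horizon $1$. This number does not depend on $N$, and both upper bounds follow.

Conversely, let $y_0\ne Y$. For $T\le1$ we have $\|y(T)-y_0\|_{H^{-1}}\le C\sqrt T$, uniformly over $M$-valued controls. The terminal error is therefore bounded away from zero for all horizons below some $T_0>0$. For $T\ge T_0$, Theorem 1 applies with constants independent of $T$. This proves the following.

**Theorem 3.** *Assume (A), and let $y_0\in H$ with $y_0\ne Y$. There are $\kappa,C>0$ such that*
$$\kappa N^{-5/2}(\log N)^{-11/2}\le E_N\le CN^{-5/2}(\log N)^{-11/2},\qquad N\ge2.$$
*Some $M$-valued control reaches $Y$ in finite time with $N_u(s)\le e^{C/s}$ for small $s$. Every $M$-valued control that reaches $Y$ in finite time satisfies $\liminf_{s\to0}s\log N_u(s)>0$.*

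## 6 A remark

The linearized system (26) obeys a different law. We use Markov's theorem [7, Chapter VII]: a measurable function on an interval with values in $[v_-,v_+]$ has the same moments of orders $0,\dots,n-1$ as some $\{v_-,v_+\}$-valued function with at most $n$ switches.

Let $w_0$ be small, and let $g$ be the null control (30) on $[0,T]$. Apply Markov's theorem to $g$ on each interval $T-t\in[2^{-j-1}T,2^{-j}T]$, $0\le j<n$. Use the value $v_-$ on the remaining interval, which has length $2^{-n}T$.

By (7), the function $s\mapsto S(s)1$ is bounded and holomorphic for $\operatorname{Re}s>0$. On each dyadic interval, its Taylor polynomial of degree $n-1$ at the midpoint therefore has error $O(3^{-n})$. The terminal error is $O(2^{-n})$, with at most $n(n+1)$ switches. So the linearized system attains the error $O(e^{-\kappa\sqrt N})$, and the algebraic barrier in Theorem 2 is due to the nonlinearity.

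The theorems also apply to Problem I of [12], when there is no additional force, the terminal state is $Y$ and (A) holds. Admissible controls then exist from every initial state. Whatever the cost functional, each of them switches at least exponentially fast near the final time. An algorithm that produces $M$-valued step functions on $N$ time cells cannot reduce the terminal residual below the order $N^{-5/2}(\log N)^{-11/2}$ for $y_0\ne Y$, however it chooses the cells and the horizon.

## 7 Conclusions

Under assumption (A), we have determined the order of the least terminal error with $N$ switches and the exponential scale of the switching needed for exact arrival. The results are local for a fixed horizon and global for a free one.

The lower bounds rest on one mechanism. Switching feeds energy into two boundary layers, and this energy enters the even and odd modes differently. A single scalar control can compensate for the resulting alternating pattern only at exponential cost.

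We have not identified the optimal constants. The target $Y=0$, additional forces depending on $x$, and the Neumann control problems of [12] are not treated here.

## References

1. F. Alabau-Boussouira, P. Cannarsa, C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, arXiv:2105.05732, 2021.
2. A. Benabdallah, F. Boyer, M. González-Burgos, G. Olive, Sharp estimates of the one-dimensional boundary control cost for parabolic systems and application to the $N$-dimensional boundary null controllability in cylindrical domains, *SIAM J. Control Optim.*, **52**(5):2970–3001, 2014.
3. C. Buchheim, A. Grütering, C. Meyer, Parabolic optimal control problems with combinatorial switching constraints – Part I: Convex relaxations, arXiv:2203.07121, 2022.
4. C. Christof, A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation, arXiv:2506.12768, 2025.
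5. H.O. Fattorini, D.L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, *Arch. Ration. Mech. Anal.*, **43**:272–292, 1971.
6. F.M. Hante, S. Sager, Relaxation methods for mixed-integer optimal control of partial differential equations, *Comput. Optim. Appl.*, **55**(1):197–225, 2013.
7. M.G. Krein, A.A. Nudel'man, *The Markov Moment Problem and Extremal Problems*, American Mathematical Society, Providence, RI, 1977.
8. F. Marbach, An obstruction to small time local null controllability for a viscous Burgers' equation, *Ann. Sci. Éc. Norm. Supér.*, **51**(5):1129–1177, 2018.
9. F. Marbach, Time-iteration methods for controllability, arXiv:2602.19272, 2026.
10. H.-M. Nguyen, M.-N. Tran, On the local null controllability of a viscous Burgers' system in finite time, arXiv:2507.07442, 2025.
11. A. Pazy, *Semigroups of Linear Operators and Applications to Partial Differential Equations*, Springer, New York, 1983.
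12. B. Sun, Necessary optimality conditions for optimal distributed and (Neumann) boundary control of Burgers equation in both fixed and free final horizon cases, *Nonlinear Anal. Model. Control*, **20**(1):1–20, 2015.
13. F. Tröltzsch, D. Wachsmuth, On the switching behavior of sparse optimal controls for the one-dimensional heat equation, arXiv:1705.03191, 2017.
14. V.M. Veliov, On the relationship between continuous- and discrete-time control systems, *Cent. Eur. J. Oper. Res.*, **18**:511–523, 2010.
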